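# A quasi-polynomial approximation scheme for planar chance constrained motion planning under finite-range uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**— We give a sample-based approximation scheme for planar motion planning with one chance constraint on the entire trajectory. The law of the uncertainty is unknown and arbitrary, except that places farther apart than a known range are independent. For a risk bound $\varepsilon\le1/2$, the returned plan is feasible with high confidence. It costs no more than any plan of risk at most $(1-\eta)\varepsilon$ that stays near a simple curve and takes boundedly many steps in each neighborhood. On a planar roadmap with short edges and bounded density, every plan is of this kind. The running time is quasi-polynomial for fixed accuracy and density. For a double integrator among static random obstacles, the scheme competes with all trajectories that meet the reduced risk bound with a prescribed clearance margin, and loses a factor $1+\eta$ in travel time. Exact optimization is NP-hard, and the roadmap problem is hard to approximate if either planarity or finite range is dropped.

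## I. Introduction

A chance constrained motion planner seeks the cheapest trajectory whose probability of collision is below a threshold. The constraint concerns a union of strongly dependent events, one for each step, and the feasible set is far from convex. We consider planar problems in which the uncertainty is known only through samples. We show that *when dependence has finite range in space, the whole-trajectory problem can be solved to any fixed relative accuracy in the risk in quasi-polynomial time*, under the conditions on the competing plans stated below.

Our starting point is the work of Vinod and Di Cairano [1]. They replace separable chance constraints by sample quantiles, obtain feasibility and a suboptimality bound without knowing the distribution, and apply the result to a double integrator among disks of random radius. Three questions remain. Their constraints are individual, one per obstacle and time step, so they do not directly control the risk of the trajectory. Separability excludes, for example, obstacles of uncertain position. Finally, their suboptimality bound requires the global solution of a non-convex program.

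Methods for the whole-trajectory constraint either bound the risk by a sum or evaluate it jointly. *Additive methods* apply Boole's inequality over time steps or obstacles [2], [3]. They are safe, but may count one cause of failure many times. *Joint methods* estimate the true risk by simulation [4], or impose sampled scenarios on the whole trajectory [5], [6]. They avoid this overcounting, but come with no subexponential bound on the work needed to approach the global optimum.

The known complexity results concern narrower models. Minimizing collision risk in the plane is NP-hard [7]. The closest positive result is that of Axelrod and Shimanuki [8]. Their algorithm is efficient when a *collision horizon*, which limits how far back along the path dependence reaches, is bounded. Locality in space does not give such a bound, since a path may pass the same obstacles again much later. For the related problem of meeting the fewest obstacles, there is a constant-factor approximation for connected obstacles [9], and an approximation scheme for similarly sized fat obstacles of bounded overlap [10]. The general problem is hard to approximate [11]. These counting results involve no dynamics, cost objective, or correlation between obstacles. For known obstacles, Donald et al. [12] approximate minimum-time double-integrator trajectories that keep a clearance margin.

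The main contribution of this paper is an approximation scheme that allows *any* joint law with finite range of dependence. It requires no separability, and no assumption on the shapes of the obstacles. On a graph of $n$ motion primitives with horizon $T$, it replaces a search over $n^T$ plans by a computation of size $n^{O(\log^3T)}$, for fixed accuracy and local density. Theorem 1 compares its output with all plans that stay near a simple curve and take boundedly many steps in each neighborhood. Corollary 1 removes this restriction for planar roadmaps of bounded density, and Theorem 2 removes it for the double integrator with a clearance margin. We know of no earlier approximation scheme in either setting.

The key step is to assemble a plan from pieces that each consist of few time intervals, while almost all dependent steps stay together. Searching over a recursive decomposition of an unknown optimum follows Adamaszek, Har-Peled, and Wiese [13]. We also use string graph separators [14], Clarkson–Shor sampling [15], and grid shifting [16]. The exponents are large, so the results concern complexity and do not yet give a practical planner.

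## II. Preliminaries & Problem statement

Squares are axis-parallel. Distances in the graph model are measured in the maximum norm. In Section IV and its proof they are Euclidean, and $\|\cdot\|$ is the Euclidean norm. We write $\log$ for the logarithm to base two.

### A. Separators and sample frequencies

A *string graph* is the intersection graph of finitely many path-connected subsets of the plane.

**Lemma 1** (Matoušek [14]). *From a connected string graph with $m\ge2$ edges, one can delete $O(\sqrt m\log m)$ vertices so that each remaining component has at most two thirds of the original vertices.*

**Lemma 2** (Bernstein [17]). *Let $\hat p$ be the frequency of an event of probability $p$ in $M$ independent trials. For $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,*
$$|\hat p-p|\le\sqrt{2p\Lambda/M}+2\Lambda/(3M).$$

### B. Problem statement

Let $G$ be a directed graph with a set $E$ of $n$ arcs. Vertices are states, and may include velocities and time stamps. Each arc $e$ has a cost $c_e\ge0$, a location $\ell_e\in\mathbb R^2$, and a failure event $A_e$. For $F\subseteq E$, put
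$$c(F)=\sum_{e\in F}c_e,\qquad p(F)=\mathbb P\Big\{\bigcup_{e\in F}A_e\Big\}.$$
A *plan* is a simple directed path from a state $s_{\rm init}$ to another state $s_{\rm goal}$. Its arcs are its *steps*. For $\varepsilon\in(0,1/2]$, we consider
$$\text{minimize } c(\gamma)\quad\text{over plans }\gamma\quad\text{subject to } p(\gamma)\le\varepsilon. \tag{1}$$
The law $\mathbb P$ is unknown. We can draw independent samples, each of which tells us which arcs fail.

**Assumption 1** (Finite range). *There is a known $\rho>0$ with the following property. If $F$ and $F'$ are sets of steps of one plan, and all locations of $F$ are more than $\rho$ from all locations of $F'$, then the families $(A_e)_{e\in F}$ and $(A_e)_{e\in F'}$ are independent.*

**Definition 1.** *A plan $e_1,\dots,e_{T'}$ is $\Delta$-untangled if*

*a) every closed square of side $\rho$ contains the locations of at most $\Delta$ of its steps, and*

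*b) there is an injective piecewise linear curve $\sigma:[0,T']\to\mathbb R^2$ such that $\sigma([i-1,i])$ lies within distance $\rho$ of $\ell_{e_i}$ for every $i$.*

An untangled plan may wind, make small loops, and run beside its earlier track after an arbitrarily long time.

**Problem 1.** *Given $\eta,\beta\in(0,1)$ and integers $\Delta\ge1$ and $2\le T\le n$, compute from samples a plan that, with probability at least $1-\beta$, is feasible for* (1) *and costs no more than any $\Delta$-untangled plan with at most $T$ steps and risk at most $(1-\eta)\varepsilon$.*

**Remark 1.** For short motion primitives, Assumption 1 covers independent obstacles of random position and shape, each confined to a fixed region of bounded diameter. It also covers occupancy maps with arbitrary dependence within a bounded range. With time stamps and bounded speed, one may add a tracking error that is independent of the map and depends on a bounded number of recent independent disturbances.

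## III. Planning with bundles of steps

We first decompose an untangled plan into small sets of steps. We then construct an upper bound on the risk that can be accumulated over these sets and is almost exact for the decomposition. Finally, we optimize over all decompositions by dynamic programming. Throughout, we scale so that $\rho=1$.

### A. Decomposition of a plan

Fix an integer $k$. A *bundle* is a nonempty set of at most $k$ arcs. Its *boundary* is the integer vector, indexed by states,
$$\partial F=\sum_{e\in F}\big(\mathbf 1_{{\rm head}(e)}-\mathbf 1_{{\rm tail}(e)}\big).$$

An *assembly* is a binary tree with a bundle at each leaf, such that at every node the boundaries of the bundles below it sum to a vector of $\ell_1$-norm at most $2k$. The boundary and the cost of an assembly are the sums over its leaves.

An assembly is *complete* if its boundary is $\mathbf 1_{s_{\rm goal}}-\mathbf 1_{s_{\rm init}}$. Its arcs, counted with multiplicity, then form a unit flow. They therefore contain a plan whose cost is at most that of the assembly.

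**Proposition 1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\gamma$ be a $\Delta$-untangled plan with at most $T$ steps. Partition its steps into classes, each located in a square of integer side $K$, and give the classes nonnegative weights of total $w$. If $\lambda\in(0,1)$ and*
$$k\ge c_0\,\Delta^5K^{10}\lambda^{-3}\log^3T,$$
*then there is a complete assembly whose bundles partition $\gamma$, such that the classes not contained in a single bundle have total weight at most $\lambda w$.*

The proof is in the Appendix. A straight cut through the workspace would not work, because the plan may cross it a large number of times. We instead cut the time axis into intervals. Since $\sigma$ is simple, few pairs of intervals come close to each other, and Lemma 1 separates them.

### B. A risk bound that is almost exact

From now on, let
$$K=\lceil40/\eta\rceil,\qquad k=\big\lceil c_0\,\Delta^8K^{19}\log^3T\big\rceil. \tag{2}$$

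Partition the plane into half-open unit *cells*. For a shift $j\in\{0,\dots,K-1\}$, a cell is a *gap cell* if its row or column index is congruent to $j$ modulo $K$. The other cells form square *blocks* of side $K-1$. Points in different blocks are more than distance one apart.

List in lexicographic order the blocks that contain arc locations. A *zoning* consists of a shift and a division of this list into $3K$ consecutive parts, possibly empty. There are at most $K(n+1)^{3K}$ zonings. Let $Z_0$ be the set of arcs located in gap cells, and let $Z_g$ be the set of arcs located in part $g$.

The *load* of an assembly is the vector $y=(y_0,\dots,y_{3K})$ with
$$y_g=\sum_{\text{bundles }F}p(F\cap Z_g). \tag{3}$$
We convert a load into a risk bound by
$$\Psi(y)=y_0+1-\prod_{g=1}^{3K}\big(1-\min\{y_g,1\}\big). \tag{4}$$
On nonnegative vectors, $\Psi$ is nondecreasing and 1-Lipschitz in each coordinate.

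**Proposition 2.** *Let Assumption 1 hold.*

*a) For every zoning and every assembly with load $y$, each plan $\gamma$ contained in the union of its bundles satisfies $p(\gamma)\le\Psi(y)$.*

*b) Let $\gamma$ be $\Delta$-untangled, with at most $T$ steps and $p(\gamma)\le1/2$. Then there are a zoning and a complete assembly whose bundles partition $\gamma$, such that*
$$\Psi(y)\le(1+26/K)\,p(\gamma),\qquad \|y\|_1\le3p(\gamma).$$

The proof is in the Appendix. To estimate loads, put
$$\xi=\frac{\varepsilon}{KT},\qquad M=\Big\lceil\frac{K^2T}{\varepsilon}\big(k\ln(n+1)+\ln(2/\beta)\big)\Big\rceil. \tag{5}$$
For a bundle $F$, let $\hat p(F)$ be the fraction of $M$ samples in which some arc of $F$ fails. Let $\bar p(F)$ be $(\hat p(F)+\xi)/(1-1/K)$, rounded up to a multiple of $\xi$, and set $\bar p(\emptyset)=0$. The *sample load* $\bar y$ is defined by (3) with $\bar p$ in place of $p$.

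### C. Feasible plans with near-optimal cost

Fix a zoning. Let $b$ range over integer vectors with $\|b\|_1\le2k$. Let $z$ range over vectors of nonnegative multiples of $\xi$ with $\|z\|_1\le4\varepsilon$. Denote by $J(b,z)$ the least cost of an assembly with boundary $b$ and sample load $z$, and by $J_0(b,z)$ the same minimum over single bundles. Then
$$J(b,z)=\min\Big\{J_0(b,z),\ \min_{\substack{b'+b''=b,\ z'+z''=z\\ z',z''\ne0}}\big[J(b',z')+J(b'',z'')\big]\Big\}, \tag{6}$$
where an empty minimum is $+\infty$. Every bundle has a nonzero sample load, so (6) can be evaluated in increasing order of $\|z\|_1$.

---

**Algorithm 1: Planning with bundles**

**Input:** Problem (1), parameters $\rho,\Delta,T,\eta,\beta$, and a sample generator

1. Compute $K,k,\xi,M$ from (2) and (5), and draw $M$ samples.
2. Compute $\bar p(F)$ for every bundle $F$.
3. For every zoning, evaluate (6).
4. Among the complete assemblies found, select the cheapest with $\Psi(\bar y)\le\varepsilon$. Report failure if there is none.
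5. Return a plan contained in that assembly.

---

**Theorem 1.** *Let Assumption 1 hold, and let $\varepsilon\le1/2$. Algorithm 1 takes $M\,n^{O(k)}$ arithmetic operations, where $k=(\Delta/\eta)^{O(1)}\cdot O(\log^3T)$. With probability at least $1-\beta$, both of the following hold.*

*a) Any returned plan is feasible for* (1).

*b) If $\gamma$ is any $\Delta$-untangled plan with at most $T$ steps and $p(\gamma)\le(1-\eta)\varepsilon$, then the algorithm returns a plan of cost at most $c(\gamma)$.*

The proof is in the Appendix. There is no loss in the cost. For fixed $\Delta$, $\eta$, and $\beta$, the sample size is nearly linear in $T/\varepsilon$ and logarithmic in the size of the graph.

Call $G$ a *roadmap of density $\Delta$* if its states are distinct points of the plane, each arc is drawn as a simple polygonal curve within distance $\rho$ of its location, and each square of side $\rho$ contains at most $\Delta$ arc locations. The roadmap is *planar* if these curves meet only at common endpoints, except that opposite arcs may share a curve. Every plan in a planar roadmap of density $\Delta$ is $\Delta$-untangled, with its own drawing as $\sigma$. Taking $T=n$ gives the following.

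**Corollary 1.** *On a planar roadmap of density $\Delta$ that satisfies Assumption 1, Theorem 1b holds for every plan of risk at most $(1-\eta)\varepsilon$. For fixed $\Delta$, $\eta$, and $\beta$, the running time is $\varepsilon^{-1}n^{O(\log^3n)}$.*

### D. Discussion

*1) Can the suboptimality be certified?* As in [1], a second, relaxed problem gives a bound. Suppose that $\varepsilon/(1-\eta)\le1/2$, and run Algorithm 1 again with this risk bound. In the setting of Corollary 1, the cost of the second plan is at most the optimal value of (1). With probability at least $1-2\beta$, the two costs therefore enclose that value.

*2) Can the assumptions be dropped?* Unless P = NP, the slack $\eta$ cannot be removed in polynomial time. Moreover, Corollary 1 needs both planarity and finite range, unless NP has randomized quasi-polynomial algorithms.

**Proposition 3.** *Consider roadmaps of a sufficiently large constant density, with failure events given explicitly by independent Bernoulli variables.*

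*a) Minimizing $p(\gamma)$ is NP-hard for planar roadmaps that satisfy Assumption 1.*

*b) If either planarity or Assumption 1 is dropped, then finding a plan whose risk is within a factor $1+\eta_0$ of the minimum is NP-hard, for some absolute constant $\eta_0>0$.*

The proof, in the Appendix, uses the familiar encoding of vertex cover as obstacle removal (see, e.g., [11]).

## IV. Application: a double integrator among random obstacles

We return to the type of robot studied in [1]. A trajectory $x$ in $\mathbb R^2$ is *admissible* if it goes from rest at $x_{\rm init}$ to rest at $x_{\rm goal}\ne x_{\rm init}$, has Lipschitz velocity, and satisfies $\|\dot x\|\le v$ and $\|\ddot x\|\le a$ almost everywhere.

The positions in collision form a random closed set $\mathbf O$ that does not change with time. It can include the body of the robot and deterministic keep-out regions. We assume that the parts of $\mathbf O$ in any two compact sets more than $\rho_0$ apart are independent. For a margin $\mu\ge0$, define
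$$V_\mu(x)=\mathbb P\{\operatorname{dist}(x(t),\mathbf O)\le\mu\text{ for some }t\}.$$
Thus $V_0$ is the probability of a collision at any instant of continuous time. We count a collision test between a sample of $\mathbf O$ and a parabolic arc as one operation.

**Theorem 2.** *In this setting, let $\varepsilon\in(0,1/2]$, $\eta,\beta\in(0,1)$, $\mu>0$, and $\tau\ge\mu/v$. Put*
$$H=\frac{2v\tau}{\mu},\qquad \Gamma=2+\frac1\eta+\frac{\rho_0}{\mu}+\frac{v^2}{a\mu}.$$
*There is an algorithm that uses $\Gamma^{O(1)}\varepsilon^{-1}H(\log^4H+\log(1/\beta))$ samples of $\mathbf O$ and $\varepsilon^{-1}\log(2/\beta)\exp(\Gamma^{O(1)}\log^4H)$ operations, such that with probability at least $1-\beta$:*

*a) Any returned trajectory is admissible, has piecewise constant acceleration, and satisfies $V_0\le\varepsilon$.*

*b) If some admissible trajectory of duration $\tau'\in[\mu/v,\tau]$ satisfies $V_\mu\le(1-\eta)\varepsilon$, then the algorithm returns a trajectory of duration at most $(1+\eta)\tau'$.*

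The competing trajectory may cross itself and linger as it likes. The proof, in the Appendix, uses the fact that this robot can stop. Removing a long loop saves more time than stopping costs, and short loops are permitted by Definition 1. The use of a margin and a state lattice follows [12].

For the obstacle model simulated in [1], the margin can be eliminated if the radii are independent. Suppose that there are $n_{\rm obs}$ disks with fixed centers and independent exponential radii of mean $r$, and let $\eta<1/3$. Take $\mu=\eta r$. This margin multiplies the probability of meeting each disk by at most $e^\eta$. Since $1-\prod_i(1-p_i)$ is increasing and concave along nonnegative rays, $V_\mu\le e^\eta V_0$.

Truncate the sampled radii at $r\ln(n_{\rm obs}/(\eta\varepsilon))$. This gives finite range and lowers any risk by at most $\eta\varepsilon$. Now apply Theorem 2 with risk bound $(1-\eta)\varepsilon$. The output has true risk at most $\varepsilon$. Since $e^\eta(1-3\eta)\le(1-\eta)^2$, the guarantee in b) applies to every admissible trajectory of duration in $[\mu/v,\tau]$ with $V_0\le(1-3\eta)\varepsilon$.

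## V. Conclusion and Future Work

Under finite-range dependence, a chance constraint on a whole planar trajectory admits a quasi-polynomial approximation scheme that uses only samples. This holds against untangled plans in any graph, against all plans in planar roadmaps of bounded density, and against all double-integrator trajectories that meet the risk bound with a clearance margin among static obstacles.

We have not obtained polynomial running time. It would follow if the factor $\log^3T$ could be removed from Proposition 1. Feedback policies that observe the obstacles during the motion also remain open.

## References

[1] A. P. Vinod and S. Di Cairano, "Sample quantile-based programming for non-convex separable chance constraints," in *Amer. Ctrl. Conf.*, 2023.

[2] L. Blackmore, M. Ono, and B. Williams, "Chance-constrained optimal path planning with obstacles," *IEEE Trans. Robot.*, vol. 27, 2011.

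[3] B. Axelrod, L. Kaelbling, and T. Lozano-Pérez, "Provably safe robot navigation with obstacle uncertainty," *Int'l J. Robot. Res.*, vol. 37, 2018.

[4] L. Janson, E. Schmerling, and M. Pavone, "Monte Carlo motion planning for robot trajectory optimization under uncertainty," in *Int'l Symp. Robot. Res.*, 2015.

[5] O. de Groot, L. Ferranti, D. Gavrila, and J. Alonso-Mora, "Scenario-based motion planning with bounded probability of collision," arXiv:2307.01070, 2023.

[6] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Opt.*, vol. 19, 2008.

[7] L. Shimanuki and B. Axelrod, "Hardness of motion planning with obstacle uncertainty in two dimensions," *Int'l J. Robot. Res.*, vol. 40, 2021.

[8] B. Axelrod and L. Shimanuki, "Efficient motion planning under obstacle uncertainty with local dependencies," in *Workshop Algorithmic Found. Robot.*, 2022.

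[9] N. Kumar, D. Lokshtanov, S. Saurabh, and S. Suri, "A constant factor approximation for navigating through connected obstacles in the plane," in *Symp. Discrete Algorithms*, 2021.

[10] M. Korman, M. Löffler, R. Silveira, and D. Strash, "On the complexity of barrier resilience for fat regions and bounded ply," *Comput. Geom.*, vol. 72, 2018.

[11] S. Bandyapadhyay, N. Kumar, S. Suri, and K. Varadarajan, "Improved approximation bounds for the minimum constraint removal problem," *Comput. Geom.*, vol. 90, 2020.

[12] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, 1993.

[13] A. Adamaszek, S. Har-Peled, and A. Wiese, "Approximation schemes for independent set and sparse subsets of polygons," *J. ACM*, vol. 66, 2019.

[14] J. Matoušek, "Near-optimal separators in string graphs," *Combin. Probab. Comput.*, vol. 23, 2014.

[15] K. Clarkson and P. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

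[16] D. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] M. Garey and D. Johnson, "The rectilinear Steiner tree problem is NP-complete," *SIAM J. Appl. Math.*, vol. 32, 1977.

[19] L. Valiant, "Universality considerations in VLSI circuits," *IEEE Trans. Comput.*, vol. 30, 1981.

[20] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theor. Comput. Sci.*, vol. 237, 2000.

## Appendix

### 1) Proof of Proposition 1

Identify the steps with their indices, and let $\sigma$ be the curve of Definition 1. Put
$$B=\Delta K^2,\qquad R=K+2,\qquad D=\Delta(4R+2)^2.$$
Each class has at most $B$ steps.

*Few pairs of time intervals are close.* For an index interval $I=\{i,\dots,j\}$, let $\sigma_I=\sigma([i-2/3,\,j-1/3])$. Disjoint intervals give disjoint curves. Given $N'$ disjoint intervals, join $I$ and $I'$ if $\sigma_I$ and $\sigma_{I'}$ are at distance at most $R$. This *proximity graph* is a string graph, since it is the intersection graph of the closed $R/2$-neighborhoods of the curves. Two intervals that contain steps of the same class are adjacent.

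We claim that its number of edges $m$ satisfies
$$m\le9DN'. \tag{7}$$
At most $D$ of the curves come within $2R$ of any given point, since each such interval has a step located within $2R+1$ of that point.

For each edge $II'$, fix a shortest segment between $\sigma_I$ and $\sigma_{I'}$, and one endpoint $o$ of this segment. Select each interval independently with probability $1/D$. The edge *survives* if $I$ and $I'$ are selected and no other selected curve comes within $2R$ of $o$. This has probability at least
$$D^{-2}(1-1/D)^{D-2}\ge1/(3D^2).$$

The segment of a surviving edge meets the selected curves only at its endpoints. Segments of different surviving edges are disjoint, for otherwise both curves of the second edge would come within $2R$ of the point $o$ of the first. Contracting the selected curves therefore gives a simple planar graph, which has at most three times as many edges as vertices. Taking expectations yields $m/(3D^2)\le3N'/D$, which is (7).

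*One splitting step.* Give each step $i$ the full weight $u_i$ of its class. Then $\sum_iu_i\le Bw$. Write $u(U)=\sum_{i\in U}u_i$, and let $N\ge18$ be an integer to be chosen below.

We recursively split sets $U$ of steps that are unions of at most $N$ intervals, starting with the whole plan. If $|U|\le N$, then $U$ is a leaf. Otherwise, let
$$U_{\rm h}=\{i\in U:u_i>u(U)/N\}.$$
This set has fewer than $N$ elements, so $U\setminus U_{\rm h}$ consists of at most $2N$ maximal intervals.

Give each $i\in U\setminus U_{\rm h}$ the mass $u_i/u(U)+1/|U|$, omitting the first term if $u(U)=0$. Each mass is below $2/N$, and the total is at most two. Scan each maximal interval, and end a subinterval whenever its mass reaches $1/N$. Including the remainders, this gives at most $4N$ intervals, each of mass below $3/N$.

By (7), their proximity graph has at most $36DN$ edges. Apply Lemma 1 to each component with more than $N/6$ vertices, and repeat. There are at most 24 such components in each round. Eight rounds suffice, since $4(2/3)^8<1/6$. As $\sqrt m\log m=O(m^{2/3})$, we have deleted a family $S$ of intervals with
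$$|S|\le c_1(DN)^{2/3} \tag{8}$$
for an absolute constant $c_1$.

The children of $U$ are:

- the leaf $U_{\rm h}$, if it is nonempty;
- each interval of $S$;
- the union of the intervals in each remaining component.

A child of the last two kinds consists of at most $N/6$ intervals and has mass at most $1/2$. Hence it has at most $|U|/2$ steps. The recursion is therefore well defined, and splitting occurs at no more than $\log T$ depths.

*The weight of divided classes.* Consider a class that is contained in $U$ but in no child of $U$. Its steps have equal weights, so none belongs to $U_{\rm h}$. The intervals containing its steps are pairwise adjacent, so at least one of them belongs to $S$. The total weight of these classes is thus at most
$$\sum_{I\in S}u(I)\le3|S|\,u(U)/N.$$
Sets at the same depth are disjoint. By (8), the total weight of the classes divided anywhere is at most
$$3c_1D^{2/3}N^{-1/3}Bw\log T.$$
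This is at most $\lambda w$ if
$$N=\max\big\{18,\ \lceil D^2(3c_1B\lambda^{-1}\log T)^3\rceil\big\}.$$

*The assembly.* Any union of children of a node consists of at most $5N$ intervals. Make the tree binary by merging the children of each node one at a time. Each interval is a directed subpath, whose boundary has norm two. Thus every node has boundary of norm at most $10N$, and every leaf has at most $N$ steps. This is a complete assembly whenever $k\ge5N$, which holds for a suitable $c_0$. ∎

### 2) Proof of Proposition 2

For a), put $P_g=p(\gamma\cap Z_g)$. Boole's inequality gives $P_g\le y_g$. By repeated use of Assumption 1, failures of $\gamma$ in $Z_1,\dots,Z_{3K}$ are mutually independent. Hence
$$p(\gamma)\le P_0+1-\prod_{g\ge1}(1-P_g)\le\Psi(y).$$

For b), write $V=p(\gamma)$. If sets $F_i$ of steps are pairwise more than distance one apart, independence gives $\prod_i(1-p(F_i))\ge1-V$. Since $V\le1/2$,
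$$\sum_ip(F_i)\le-\ln(1-V)\le2V. \tag{9}$$

*The shift.* Give each cell the risk of the set of steps of $\gamma$ located in it. Apply (9) to each of the four parity classes of cells. The cell risks sum to at most $8V$. Each cell is a gap cell for at most two of the $K$ shifts. Choose a shift for which the risks of the gap cells sum to at most $16V/K$.

*The assembly.* Form one class from the steps in each block, and one from the steps in each gap cell. Give class $C$ the weight $p(C)$. The total weight is at most $8V$. By (9), the block classes have total weight at most $2V\le1$.

Apply Proposition 1 with $\lambda=1/(\Delta K^3)$, as permitted by (2). If $C$ is contained in a bundle, then $\sum_Fp(F\cap C)=p(C)$. Otherwise, this sum is at most $\Delta K^2p(C)$, because $C$ has at most $\Delta K^2$ steps.

Let $W_g$ be the total weight of the classes in $Z_g$. For any zoning with the chosen shift, Boole's inequality now gives numbers $\delta_g\ge0$ with
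$$y_g\le W_g+\delta_g,\qquad \sum_g\delta_g\le8V/K,\qquad W_0\le16V/K. \tag{10}$$

*The zoning.* Make each block of weight above $1/K$ a part by itself. There are fewer than $K$ such blocks, so the other blocks form at most $K$ runs in the list. Scan each run, and end a part whenever its weight reaches $1/K$. This gives at most $3K$ parts in all. Each is a single block or has weight at most $2/K$.

For a single block, $W_g=P_g$. For any other part, independence gives $P_g\ge W_g-W_g^2/2$, so $W_g-P_g\le W_g/K$. Therefore
$$\sum_{g\ge1}(W_g-P_g)\le2V/K. \tag{11}$$

By independence, $\Psi(0,P_1,\dots,P_{3K})\le V$. The monotonicity and Lipschitz property of $\Psi$, together with (10) and (11), give
$$\Psi(y)\le V+(16+8+2)V/K.$$
Also $\|y\|_1\le2V+24V/K\le3V$. ∎

### 3) Proof of Theorem 1

There are at most $(n+1)^k$ bundles. Apply Lemma 2 with $\Lambda=k\ln(n+1)+\ln(2/\beta)$, and use
$$\sqrt{2p\Lambda/M}\le p/K+K\Lambda/(2M).$$
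With probability at least $1-\beta$, every bundle satisfies
$$|\hat p(F)-p(F)|\le p(F)/K+K\Lambda/M\le p(F)/K+\xi.$$
On this event, the definition of $\bar p$ gives
$$p(F)\le\bar p(F)\le(1+3/K)\,p(F)+4\xi. \tag{12}$$

In particular, $y\le\bar y$ for every zoning and assembly. By Proposition 2a, a returned plan has risk at most $\Psi(\bar y)\le\varepsilon$. This proves a).

For b), take the zoning and assembly of Proposition 2b. The bundles partition $\gamma$, so at most $T$ of the sets $F\cap Z_g$ are nonempty. By (12),
$$\|\bar y-y\|_1\le9p(\gamma)/K+4T\xi\le13\varepsilon/K.$$
Thus $\|\bar y\|_1\le4\varepsilon$ and
$$\Psi(\bar y)\le p(\gamma)+39\varepsilon/K\le\varepsilon.$$
Every subtree of this assembly has a boundary and a sample load within the ranges of (6). Step 4 therefore finds an assembly of cost at most $c(\gamma)$, and Step 5 does not increase the cost.

After removing isolated states, there are $n^{O(k)}$ boundaries. There are at most $(4KT+1)^{3K+1}$ loads and $K(n+1)^{3K}$ zonings. Since $T\le n$ and $k\ge K^2$, Steps 3–5 take $n^{O(k)}$ operations. Step 2 takes $M\,n^{O(k)}$. ∎

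### 4) Proof of Proposition 3

Take a graph with $\nu$ vertices and maximum degree three. For each vertex, introduce an independent obstacle that is present with probability $\pi=\nu^{-2}$.

Build a directed chain of *gates*, one for each edge $uu'$. The gate has two branches. One contains a step that fails exactly when obstacle $u$ is present, and the other a step that fails exactly when $u'$ is present. All other steps are safe. A plan selects a vertex cover, and a cover of size $j$ gives risk
$$1-(1-\pi)^j\in[(1-1/\nu)\,j\pi,\ j\pi].$$
Minimizing risk is therefore equivalent to minimum vertex cover, and approximation ratios are preserved up to a factor $1+O(1/\nu)$. It remains to draw the chain.

For a), vertex cover is NP-hard on planar graphs of maximum degree three [18]. Draw such a graph on a grid of polynomial size [19]. Subdivide each edge an even number of times, so that adjacent vertices are within distance one and each unit square has $O(1)$ vertices. Each pair of subdivisions raises the cover number by exactly one.

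Run the chain of the subdivided graph through the unit squares, row by row in alternating directions. Draw the gate for $uu'$ in a square containing $u$. The roadmap is planar and has constant density. Steps that share an obstacle are within distance three, so Assumption 1 holds with $\rho=3$.

For b), vertex cover in graphs of maximum degree three is NP-hard to approximate within some constant greater than one [20]. Without Assumption 1, simply draw the chain along a line.

Without planarity, place the junctions of the chain and one site per obstacle at well-separated points on a line. Put the at most three steps of each obstacle at its site. Route each remaining connection vertically to its own integer height, horizontally, and back, using safe steps of length at most one. The density is constant and Assumption 1 holds. ∎

### 5) Proof of Theorem 2

Choose units with $\mu=v=1$, and put $x_{\rm init}=0$. Define
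$$\zeta=\eta/4,\qquad h=\tfrac14\zeta\min\{\zeta,a\zeta^2\},\qquad L_0=1+\frac{2}{\zeta a},\qquad L=3L_0,$$
and let $T=\lfloor(1+\eta)\tau/\zeta\rfloor$.

*The graph.* Use the points of $h\mathbb Z^2\cup\{x_{\rm goal}\}$ within distance $T\zeta$ of the origin. A state $(i,q^-,q)$, with $0\le i\le T$ and $\|q-q^-\|\le\zeta$, represents position $(q^-+q)/2$ and velocity $(q-q^-)/\zeta$. Join it to the state $(i+1,q,q^+)$ if
$$\|q^+-2q+q^-\|\le a\zeta^2.$$

This arc applies the constant acceleration $(q^+-2q+q^-)/\zeta^2$ for time $\zeta$. It obeys both dynamic bounds and stays within $\zeta/2$ of $q$. Give it cost $\zeta$ and location $q$, and let it fail if it meets $\mathbf O$.

The initial state is $(0,0,0)$. Merge the states $(i,x_{\rm goal},x_{\rm goal})$ into one goal state with no outgoing arcs. Every plan is an admissible trajectory with risk $V_0$, and $n\le(\Gamma H)^{O(1)}$. Assumption 1 holds with $\rho=\rho_0+3L+4$.

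By Theorem 1, it suffices to convert any admissible $x$ of duration $\tau'\in[1,\tau]$ into a $\Gamma^{O(1)}$-untangled plan with cost at most $(1+\eta)\tau'$ and risk at most $V_1(x)$.

*Removing long loops.* Cover the plane by a grid of closed *tiles* of side $1/4$. Set $t_0=0$. Given $t_j$, let $t_j'$ be the first time $t\ge t_j$ such that $x(t)$ lies in a tile that $x$ also visits at some time at least $t+L$. If there is no such time, set $t_j'=\tau'$ and stop. Otherwise, let $t_{j+1}$ be the last time at which $x$ lies in a tile containing $x(t_j')$. Then $t_{j+1}\ge t_j'+L$.

Retain the pieces of $x$ on the intervals $[t_j,t_j']$. Join $x(t_j')$ to $x(t_{j+1})$ by a straight *connector* inside their common tile, parametrized at unit speed.

If there are no connectors, slow $x$ uniformly by the factor $1-\zeta$. Otherwise, traverse each piece and each connector from rest to rest, using the fastest time change $\phi$ with
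$$0\le\dot\phi\le1-\zeta,\qquad |\ddot\phi|\le\zeta a/2,\qquad \dot\phi=0\text{ at both ends}.$$
The speed is at most $1-\zeta$. The acceleration is at most $(1-\zeta)^2a+\zeta a/2\le(1-\zeta)a$.

Any part of a piece with original duration $\theta$ now takes at most $\theta/(1-\zeta)+2/(\zeta a)$. A connector takes at most $L_0$. With $j\ge1$ connectors, the total overhead is at most $(2j+1)L_0\le jL$, which is no more than the time removed. The resulting trajectory $\tilde x$ thus has duration at most $\tau'/(1-\zeta)$. It stays within $\sqrt2/4$ of the trace of $x$.

We claim that
$$\text{all visits of }\tilde x\text{ to any one tile lie in a time window of length }3L. \tag{13}$$
A connector that meets a tile has an endpoint in that tile. Let $t\in[t_j,t_j']$ be the first retained time at which $x$ is in the tile.

- If $t<t_j'$, or if piece $j$ is the last one, then $x$ does not visit the tile from time $t+L$ on. All retained visits then belong to piece $j$.
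- Otherwise $t=t_j'$, and $x$ does not visit the tile after $t_{j+1}$.

In either case, the visits of $\tilde x$ lie in one stretch consisting of at most three connectors and a part of one piece of original duration at most $L$. This stretch takes at most $L/(1-\zeta)+4L_0\le3L$, which proves (13).

*Rounding to a plan.* Extend $\tilde x$ constantly beyond its endpoints. Let $m$ be its duration divided by $\zeta$, rounded up. Put $q_i=0$ for $i\le0$ and $q_i=x_{\rm goal}$ for $i\ge m$. For other $i$, let $q_i$ be a point of $h\mathbb Z^2$ nearest to $\tilde x(i\zeta)$. Then
$$\|q_{i+1}-q_i\|\le(1-\zeta)\zeta+2h\le\zeta,$$
$$\|q_{i+1}-2q_i+q_{i-1}\|\le(1-\zeta)a\zeta^2+4h\le a\zeta^2.$$

These points define a plan with steps $i=0,\dots,m$, which we truncate if it reaches the goal state earlier. Its cost is at most
$$\tau'/(1-\zeta)+2\zeta\le(1+\eta)\tau',$$
so it has at most $T$ steps. It stays within $\zeta/2+h+\sqrt2/4<1$ of the trace of $x$. Its risk is therefore at most $V_1(x)$.

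*The plan is untangled.* The $h$-neighborhood of a square of side $\rho$ is covered by $O(\rho^2)$ tiles. By (13), each tile contains $\tilde x(i\zeta)$ for $O(L/\zeta)$ of the indices $0\le i\le m$. Hence Definition 1a holds with $\Delta=O(\rho^2L/\zeta)=\Gamma^{O(1)}$.

For Definition 1b, choose a tile $Q_i$ containing $\tilde x(i\zeta)$ for $0\le i\le m+1$. The closed tiles met by a connected curve are connected under sharing a side. We can therefore join $Q_i$ to $Q_{i+1}$ by a walk through side-adjacent tiles that $\tilde x$ meets during $[i\zeta,(i+1)\zeta]$.

Erase the loops of the concatenated walk, by repeatedly jumping to the last occurrence of the current tile and then advancing one tile. The centers of the remaining tiles form a simple polygonal curve. Let $z_i$ be the center of the tile at which the erased loop containing $Q_i$ is based, or the center of $Q_i$ if it lies in no such loop. The points $z_i$ occur in order along the curve.

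By (13) and the speed bound, $z_i$ is within $3L+1$ of $\tilde x(i\zeta)$. Vertices strictly between $z_i$ and $z_{i+1}$ are centers of tiles met during $[i\zeta,(i+1)\zeta]$. Thus the part of the curve from $z_i$ to $z_{i+1}$ lies within $3L+2$ of $q_i$.

A small perturbation makes this parametrization strictly monotone. If the curve is a single point, first replace it by a short segment. Since $\rho>3L+2$, Definition 1b holds.

Substituting the bounds on $\Delta$, $T$, and $n$ into (2), (5), and Theorem 1 gives the stated sample size and running time. ∎
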